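# Feasibility, solvability and d-orientation sequences for polynomial $P_0$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a polynomial $P_0$-mapping on the whole of $\mathbb R^n$, and consider all complementarity problems obtained from $f$ by translating the data and reflecting coordinates. We prove that every feasible problem of this family has approximate solutions of arbitrarily small residual if and only if the Jacobian of $f$ is row sufficient almost everywhere. Every feasible problem has an exact solution if and only if, in addition, each principal subsystem of $f$ is injective or has identically vanishing Jacobian determinant. The same two conditions characterize when, throughout the family, strict feasibility implies solvability, and when solvability excludes d-orientation sequences. In particular, the complementarity problem of every polynomial $P$-function on $\mathbb R^n$ has exactly one solution. No coercivity, handicap bound or condition on the leading terms is assumed.

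*Keywords:* Complementarity problems; d-orientation sequence; Polynomial $P_0$-mapping; Row sufficient matrix; Criss-cross method

## 1. Introduction

For a continuous mapping $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^{\mathrm T}f(x)=0. \tag{1}$$

The problem is *feasible* if $f(u)\ge0$ for some $u\ge0$, and *strictly feasible* if $f(u)>0$ for some $u\ge0$. A basic question is for which mappings one of these conditions guarantees a solution.

The affine case is well understood. A $P$-matrix gives a unique solution [18]. Cottle, Pang and Venkateswaran [7] showed that feasibility suffices for row sufficient matrices, and Aganagić and Cottle [1] characterized the $P_0$-matrices for which it suffices.

In the nonlinear case, strict feasibility suffices for monotone mappings [15], but feasibility does not [14]. Zhao [20] introduced d-orientation sequences, proved that their absence implies solvability, and deduced that strict feasibility suffices for $P_*$-mappings. Zhao and Isac [21] treated larger classes. Zhao also asked when the absence of a d-orientation sequence is necessary for solvability, and proved that it is for pseudo-monotone mappings.

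For polynomial mappings there are existence theorems under conditions on the leading homogeneous part or under copositivity [2,11,13]. Pham and Nguyen [17] used the surjectivity of injective polynomial maps [4], together with a boundedness hypothesis. For gradients of convex polynomials, existence follows from Frank–Wolfe type theorems [3,19].

These nonlinear results give sufficient conditions. Here we give necessary and sufficient conditions within the class of polynomial $P_0$-mappings on $\mathbb R^n$. They extend the theorem of [7] to arbitrary degree and answer Zhao's question for this class. The sufficiency statements apply to the single problem (1). The necessity statements concern the family of all its translations and reflections.

The proof rests on a parity principle: in the coordinates given by a principal pivot, a component of the mapping that is monotone along a coordinate line is constant or unbounded in both directions. This forces certain rows of the nonlinear pivot tableaux to have constant signs, and those rows are all that a pivoting proof needs.

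Section 2 treats continuous $P_0$-mappings. Section 3 develops principal pivoting for polynomial mappings. Approximate solvability is characterized in Section 4 (Theorem 4.1), and exact solvability in Section 5 (Theorem 5.1).

## 2. A general existence theorem

Let $N=\{1,\dots,n\}$. We write $e_i$ for the unit vectors, $e$ for the vector of ones, $\circ$ for the componentwise product and $\triangle$ for the symmetric difference of sets.

**Definition 2.1** ([16]). A mapping $f:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-mapping* if for all $x\ne x'$ there is an index $i$ with
$$x_i\ne x_i'\quad\text{and}\quad (x_i-x_i')(f_i(x)-f_i(x'))\ge0 .$$
It is a *$P$-function* if $i$ can always be chosen so that this product is positive.

**Definition 2.2.** For $\sigma\in\{-1,1\}^n$ and $l,m\in\mathbb R^n$, the problem $\mathrm{CP}(\sigma,l,m)$ is to find $x$ with

$$\sigma\circ(x-l)\ge0,\qquad \sigma\circ(f(x)-m)\ge0,\qquad (x-l)\circ(f(x)-m)=0. \tag{2}$$

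These problems form the *family of $f$*.

Problem (2) is problem (1) for the mapping $z\mapsto\sigma\circ(f(l+\sigma\circ z)-m)$, and we transfer all notions from (1) to (2) in this way. The hypotheses of our theorems are invariant under this substitution. We may therefore take $\sigma=e$, and also $l=m=0$, whenever convenient.

Given $d>0$, a *d-orientation sequence* for (1) is a sequence $x^r\ge0$ with $\|x^r\|\to\infty$ for which there are scalars $\mu^r>0$ satisfying

$$f(x^r)+\mu^rd\ge0,\qquad x^r\circ(f(x^r)+\mu^rd)=0. \tag{3}$$

**Lemma 2.1** ([20, Theorem 2.1]). *If $f$ is continuous and $d>0$, then (1) has a solution or a d-orientation sequence.*

**Definition 2.3.** We say that $f$ satisfies *condition (A)* if the following holds. Let $\emptyset\ne S\subseteq N$, let $\sigma\in\{-1,1\}^n$, and let $\{x^r\}$ be a sequence such that

- $\sigma_ix_i^r\to+\infty$ for $i\in S$;
- for $k\notin S$, $x_k^r$ tends to a finite limit $c_k$ and $\sigma_kf_k(x^r)$ is bounded below.

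Then for every $u$ with $\sigma_k(u_k-c_k)\ge0$ for all $k\notin S$, there is an $i\in S$ with
$$\sigma_if_i(u)\le\limsup_{r\to\infty}\sigma_if_i(x^r).$$

**Lemma 2.2.** *Let $f$ be a $P_0$-mapping satisfying (A), and let $B\subseteq N$. Suppose that some $u$ has $f_i(u)>0$ for $i\in B$ and $u_i\ge0$ for $i\notin B$. Then (1) has no d-orientation sequence whose members all have support $B$.*

**Proof.** Suppose $\{x^r\}$ is such a sequence. The $P_0$ property for $x^r$ and $0$ gives an $i\in B$ with $-\mu^rd_i\ge f_i(0)$, so $\{\mu^r\}$ is bounded. By (3), $f_k(x^r)$ is bounded for $k\in B$ and bounded below for $k\notin B$.

Pass to a subsequence along which $x_i^r\to+\infty$ for $i$ in a nonempty set $S\subseteq B$, and $x_k^r\to c_k$ for $k\notin S$. For $k\in B\setminus S$ choose $\sigma_k$ with $\sigma_k(u_k-c_k)\ge0$, and put $\sigma_k=1$ for all other $k$. Condition (A) gives an $i\in S$ with $f_i(u)\le\limsup f_i(x^r)\le0$, a contradiction. □

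**Theorem 2.1.** *For a continuous $P_0$-mapping $f:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

(i) *Every strictly feasible problem in the family of $f$ is solvable.*

(ii) *$f$ satisfies (A).*

(iii) *No strictly feasible problem in the family has a d-orientation sequence, for any $d>0$.*

**Proof.** Every d-orientation sequence has a subsequence of constant support, so (ii) implies (iii) by Lemma 2.2. By Lemma 2.1, (iii) implies (i).

Assume (i), and suppose that (A) fails for some $S,\sigma,\{x^r\},u$. We may take $\sigma=e$. Choose data with
$$l_i=u_i,\qquad \limsup_r f_i(x^r)<m_i<f_i(u)\qquad(i\in S),$$
$$l_k=c_k,\qquad m_k<\min\{f_k(u),\ \inf_r f_k(x^r)\}\qquad(k\notin S).$$
The point $u$ is strictly feasible for $\mathrm{CP}(e,l,m)$, so this problem has a solution $a$.

Let $Z=\{k\notin S:a_k=c_k\}$. Obtain $a^r$ from $a$ by replacing $a_k$ with $x_k^r$ for $k\in Z$; a similar comparison point is used in [8]. Then $a^r\to a$.

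For large $r$ and $i\in S$ we have $a_i^r<x_i^r$ and $f_i(a^r)>f_i(x^r)$, because $f_i(a)\ge m_i$. For $k\notin S\cup Z$ we have $a_k>c_k$, hence $f_k(a)=m_k$. Thus $a_k^r>x_k^r$ and $f_k(a^r)<f_k(x^r)$ for large $r$. The pair $a^r,x^r$ violates the $P_0$ property. □

## 3. Principal transforms of polynomial mappings

Throughout this section, $f:\mathbb R^n\to\mathbb R^n$ is a polynomial $P_0$-mapping with Jacobian $J(x)$. We use basic facts on semialgebraic sets and their dimension [5], and the following two theorems.

- A continuously differentiable mapping on $\mathbb R^n$ is a $P_0$-mapping if and only if all principal minors of its Jacobian are everywhere nonnegative [16].
- An injective polynomial map $\mathbb R^n\to\mathbb R^n$ is surjective [4]. By invariance of domain, it is a homeomorphism.

For $I\subseteq N$ define polynomial maps $\pi_I$ and $\rho_I$ by
$$\big(\pi_I(x)_i,\ \rho_I(x)_i\big)=\begin{cases}(f_i(x),\ x_i),& i\in I,\\ (x_i,\ f_i(x)),& i\notin I.\end{cases}$$
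Then $\det\pi_I'=\det J_{II}$, the empty determinant being $1$. We call $I$ a *basis* if this polynomial is not identically zero.

The *$i$th product* of two points $x,x'$ is $(x_i-x_i')(f_i(x)-f_i(x'))$. For every $I$, it is also the product of the increments of $(\pi_I)_i$ and $(\rho_I)_i$.

The first lemma transfers the $P_0$ property to these coordinates. Its perturbation argument goes back to Gale and Nikaidô [10].

**Lemma 3.1.** *If $\det J_{II}(x)\ne0$ and $x'\ne x$, there is an index $i$ such that $\pi_I(x)_i\ne\pi_I(x')_i$ and the $i$th product is nonnegative.*

**Proof.** Suppose not. Define $\Phi_i(z)=\alpha_iz_i+\beta_if_i(z)$ as follows. If $\pi_I(x)_i=\pi_I(x')_i$, let $\Phi_i=(\pi_I)_i$. Otherwise the $i$th product is negative, and we put $\alpha_i=|f_i(x)-f_i(x')|$ and $\beta_i=|x_i-x_i'|$. Then $\Phi(x)=\Phi(x')$. Moreover,
$$\det\Phi'(x)=\sum_{K\subseteq N}\Big(\prod_{i\notin K}\alpha_i\Big)\Big(\prod_{i\in K}\beta_i\Big)\det J_{KK}(x)>0,$$
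since all terms are nonnegative and the term $K=I$ is positive.

For $\delta>0$, the map $\Phi^\delta(z)=\Phi(z)+\delta(z+f(z))$ is injective by the $P_0$ property. By the implicit function theorem, the equation $\Phi^\delta(z)=\Phi^\delta(x')$ has a solution tending to $x$ as $\delta\to0$. That solution must be $x'$, a contradiction. □

The next lemma is the standard mod 2 degree principle of real algebraic geometry.

**Lemma 3.2.** *Let $V\subseteq\mathbb R^n$ be an algebraic set of dimension at most $k$, and let $p:\mathbb R^n\to\mathbb R^k$ be polynomial. For $w$ outside a proper algebraic subset of $\mathbb R^k$, the number of points of $V\cap p^{-1}(w)$ is finite and of constant parity.*

**Proof.** The complex Zariski closure of $V$ has dimension at most $k$, and its set of real points is $V$. Outside a proper algebraic subset of $\mathbb C^k$, the fibres of $p$ on this closure have a constant finite cardinality. Over a real $w$, conjugation pairs off the nonreal points. □

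Let $G$ be the set of points at which every minor of $J$ that is not identically zero is nonzero. Its complement is a proper algebraic set. For a basis $I$ and $x\in G$, put
$$T_I(x)=(t_{ij})=\rho_I'(x)\,\pi_I'(x)^{-1}.$$
This is the principal pivotal transform of $J(x)$.

By Cramer's rule, each $t_{ij}$ is, up to sign, a minor of $J$ divided by $\det J_{II}$. Hence *whether $t_{ij}$ vanishes does not depend on $x\in G$*. The chain rule gives

$$\det (T_I)_{KK}=\det J_{I\triangle K,\,I\triangle K}\,/\det J_{II}. \tag{4}$$

Thus $T_I$ has nonnegative principal minors, and $I\triangle K$ is a basis exactly when the minor (4) is nonzero.

**Lemma 3.3.** *For each basis $I$ there is a set $\Omega_I\subseteq\mathbb R^n$, the complement of a proper algebraic set, such that every $w\in\Omega_I$ has exactly one preimage under $\pi_I$, and this preimage lies in $G$.*

**Proof.** By Lemma 3.1, the fibres of $\pi_I$ over the nonempty open set $\pi_I(G)$ are single points. By Lemma 3.2, the fibres outside some proper algebraic set therefore have odd cardinality, and so are nonempty. Remove also the Zariski closure of $\pi_I(\mathbb R^n\setminus G)$, which has dimension less than $n$. Every remaining fibre meets $G$ and is thus a single point. □

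On $\Omega_I$ we define the *principal transform* $g=\rho_I\circ\pi_I^{-1}$. It is analytic, with Jacobian $T_I$. If $\pi_I$ is injective, then $g$ is defined and continuous on all of $\mathbb R^n$.

The sets $\Omega_I$ and $\pi_I^{-1}(\Omega_I)$ are open and dense. In particular, any finite set of points can be moved into $\Omega_I$ by an arbitrarily small common translation. A line parallel to $e_j$ will be called a *$j$-line*.

**Lemma 3.4.** *Let $I$ be a basis and $\ell$ a $j$-line. Suppose that either $E=\ell\cap\Omega_I$ is nonempty, or $\pi_I$ is injective and $E=\ell$. Let $h$ be a component of $g$, restricted to $E$.*

(i) *If $h$ is constant on an interval, it is constant on $E$.*

(ii) *If $h$ is monotone and not constant, it is strictly monotone and takes all but finitely many real values.*

**Proof.** The set $\ell\setminus E$ is finite. The polynomial $\tau=(\pi_I)_j$ identifies the semialgebraic set $A=\pi_I^{-1}(E)$ with $E$. The Zariski closure $C$ of $A$ is therefore one-dimensional, and it lies in $\pi_I^{-1}(\ell)$. Every irreducible component of $C$ meets $A$, so none lies in a level set of $\tau$ over $\ell\setminus E$. Hence $C\setminus A$ is finite. On $A$, the function $h$ is a component of the polynomial map $\rho_I$.

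For (i), let $\gamma$ be the constant, and apply Lemma 3.2 to $\tau$ on $C\cap\{h=\gamma\}$. The parity is odd over an interval. Hence $h=\gamma$ at all but finitely many points of $E$, and by continuity at all of them.

For (ii), strict monotonicity follows from (i). Apply Lemma 3.2 to $h$ on $C$. The parity is odd at all but finitely many values in an interval, hence at all but finitely many real values. □

A matrix $M$ is *row sufficient* [7] if $r\circ M^{\mathrm T}r\le0$ implies $r\circ M^{\mathrm T}r=0$. Such a matrix has nonnegative principal minors.

Call $(p,r)$ a *relation at $x$* if $p+J(x)^{\mathrm T}r=0$. It is a linear dependence among the differentials of the $2n$ functions $x_i,f_i$, with coefficients $p_i,r_i$. Thus $J(x)$ is row sufficient exactly when no relation has $0\ne p\circ r\ge0$.

The next lemma is a form of the pivotal criterion of Cottle and Guu [6].

**Lemma 3.5.** *For $x\in G$, the matrix $J(x)$ fails to be row sufficient if and only if some basis $I$ and indices $i\ne j$ satisfy*

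$$t_{ii}=t_{ji}=0\ne t_{ij}. \tag{5}$$

**Proof.** Given a basis $I$, let $a$ and $b$ be the coefficients of a relation on $\rho_I$ and $\pi_I$. Relations correspond to pairs with $b=-T_I^{\mathrm T}a$, and $a\circ b=p\circ r$. If (5) holds, take $a=e_j+se_i$. Then $a\circ b=-(t_{jj}+st_{ij})e_j$, which is nonzero and nonnegative for suitable $s$.

Conversely, suppose that (5) never holds and that a relation has $0\ne a\circ b\ge0$. Choose the basis so that the support $S$ of $a$ is smallest. Let $S_1=\{j:a_jb_j>0\}$ and $S_0=S\setminus S_1$. Passing from $I$ to $I\triangle K$ interchanges $a_k$ and $b_k$ for $k\in K$.

By minimality and (4), we have $t_{ii}=0$ and $t_{ij}t_{ji}=0$ for all $i\in S_0$ and $j\in S$. Since (5) fails, $t_{ij}=0$ for these indices. Consequently
$$\Big((T_I)_{S_1S_1}^{\mathrm T}+\operatorname{diag}(b_j/a_j)_{j\in S_1}\Big)a_{S_1}=0 .$$
But a matrix with nonnegative principal minors plus a positive diagonal matrix is nonsingular. This is a contradiction. □

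It follows that $J$ is row sufficient at all points of $G$ or at none. In the first case we call $f$ *row sufficient*. This is the same as saying that $J(x)$ is row sufficient for almost all $x$.

**Lemma 3.6.** *Let $f$ be row sufficient, let $I$ be a basis, and suppose $t_{ii}=0$. Then each $\partial g_i/\partial w_j$ has a constant sign $\varepsilon_j\in\{-1,0,1\}$ on $\Omega_I$. Moreover, for every $w\in\Omega_I$:*

(i) *if $\varepsilon_j\ne0$, then $g_i(w+s\varepsilon_je_j)\to+\infty$ as $s\to+\infty$;*

(ii) *if $x\in\mathbb R^n$ and $\varepsilon\circ(\pi_I(x)-w)\le0$, then $\rho_I(x)_i\le g_i(w)$.*

**Proof.** All arguments of $g$ in this proof lie in $\Omega_I$. Let $\varepsilon(w)$ be the locally constant sign vector of $\nabla g_i(w)$, and let $D=\{j:t_{ij}\ne0\}$. By Lemma 3.4(i), $g_i$ is constant on $k$-lines for every $k\notin D$, including $k=i$.

*Step 1: behaviour along $i$-lines.* Fix $w$, an index $j\in D$, and $s<s'$. For small $\delta>0$, compare the points
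$$w+se_i+\delta\varepsilon_j(w)e_j\quad\text{and}\quad w+s'e_i .$$
The value of $g_i$ is larger at the first point, so the $i$th product is negative. By Lemma 3.1, the $j$th product is nonnegative. Letting $\delta\to0$ shows that $\varepsilon_j(w)g_j(w+se_i)$ is nonincreasing in $s$. It is not constant, because $t_{ji}\ne0$ by Lemma 3.5. Lemma 3.4(ii) now gives

$$\varepsilon_j(w)\,g_j(w+se_i)\to\mp\infty\qquad(s\to\pm\infty). \tag{6}$$

*Step 2: a global comparison.* We claim that

$$\varepsilon(w)\circ(w'-w)\le0\ \Longrightarrow\ g_i(w')\le g_i(w), \tag{7}$$

and that the same holds with both inequalities reversed.

By a small common translation and continuity, we may assume that $\Omega_I$ contains every point whose coordinates are each taken from $w$ or $w'$. Changing the coordinates outside $D$ one at a time does not affect $g_i$. So we may also assume $w_k'=w_k$ for $k\notin D$.

Suppose $g_i(w')>g_i(w)$, and compare $w'$ with $w+se_i$ for large $s$. The $i$th product is negative. By (6), so is the $j$th product whenever $w_j'\ne w_j$. This contradicts Lemma 3.1. The reversed statement follows in the same way with $s\to-\infty$.

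*Step 3: constancy of the signs.* Let $j\in D$, and let $w,w'$ lie on a $j$-line with $w_j<w_j'$. Step 2, applied at $w+\delta e_j$, shows that $\varepsilon_j(w)(g_i(w')-g_i(w))>0$. Applied at $w'$, it shows that $\varepsilon_j(w')(g_i(w')-g_i(w))\ge0$. Hence $\varepsilon_j$ is constant on the line, and $\varepsilon_jg_i$ is increasing there. Lemma 3.4(ii) gives (i), with $\varepsilon_j=\varepsilon_j(w)$.

Next let $w,w'$ lie on a $k$-line, where $k\ne j$. We know that $\varepsilon_k(w)=\varepsilon_k(w')$. Label the points so that $\varepsilon_k(w)(w_k-w_k')\le0$. If $\varepsilon_j(w)\ne\varepsilon_j(w')$, then (7), applied at $w'$, gives
$$g_i(w+s\varepsilon_j(w)e_j)\le g_i(w')\qquad(s>0),$$
contrary to (i). So $\varepsilon(\cdot)$ is constant on every coordinate line. After a small common translation, any two points of $\Omega_I$ are joined by coordinate steps between points of $\Omega_I$. Hence $\varepsilon(\cdot)$ is constant.

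Finally, for (ii), take $x^\nu\to x$ with $\pi_I(x^\nu)\in\Omega_I$. Apply (7) with $\pi_I(x^\nu)$ in place of $w'$ and $w+\pi_I(x^\nu)-\pi_I(x)$ in place of $w$, and pass to the limit. □

## 4. Row sufficient complementarity problems

We keep the assumptions and notation of Section 3. Given $(l,m)$ and $I$, put $(c_i^I,b_i^I)=(m_i,l_i)$ for $i\in I$, and $(c_i^I,b_i^I)=(l_i,m_i)$ for $i\notin I$. Problem (2) then reads

$$\sigma\circ(\pi_I(x)-c^I)\ge0,\qquad\sigma\circ(\rho_I(x)-b^I)\ge0,\qquad(\pi_I(x)-c^I)\circ(\rho_I(x)-b^I)=0. \tag{8}$$

When $c^I\in\Omega_I$, let $x^I=\pi_I^{-1}(c^I)$ and $\beta^I=\rho_I(x^I)-b^I$.

**Definition 4.1.** The data $(l,m)$ are *generic* if, for every basis $I$, we have $c^I\in\Omega_I$ and no component of $\beta^I$ is zero. For generic data, a pair $(I,i)$ is a *blocking row* if $\beta_i^I<0$, $t_{ii}=0$, and the sign vector of Lemma 3.6 satisfies $\varepsilon\le0$.

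By Fubini's theorem, almost all data are generic. The next proof adapts the least-index criss-cross method for sufficient matrices, and its finiteness argument, from [9,12].

**Lemma 4.1.** *Let $f$ be row sufficient and let $(l,m)$ be generic. Then either some $x^I$ is the unique solution of $\mathrm{CP}(e,l,m)$, or there is a blocking row and the problem is infeasible.*

**Proof.** If $\beta^I>0$, then $x^I$ is a solution. Any other solution would have a negative $j$th product with $x^I$ wherever their $\pi_I$-coordinates differ, contrary to Lemma 3.1. If $(I,i)$ is a blocking row, then $\pi_I(x)\ge c^I$ implies $\rho_I(x)_i<b_i^I$ by Lemma 3.6(ii), so the problem is infeasible.

Start with $I=\emptyset$. While $\beta^I\not>0$, let $i$ be the least index with $\beta_i^I<0$, and proceed as follows.

- If $t_{ii}\ne0$, replace $I$ by $I\triangle\{i\}$.
- If $(I,i)$ is a blocking row, stop.
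- Otherwise, take the least $j$ with $\varepsilon_j>0$ in row $i$, and replace $I$ by $I\triangle\{i,j\}$.

By (4) and Lemma 3.5, each new set is a basis. It remains to exclude a cycle.

Let $k$ be the largest index whose membership changes in a cycle. The cycle contains bases $I$ and $K$ at which $k$ is about to change, in opposite directions. Thus $k\in I\triangle K\subseteq\{1,\dots,k\}$. Each of these two bases is of one of two types.

- *Type 1:* $\beta_k<0$, and $\beta_j>0$ for $j<k$.
- *Type 2:* for some $i<k$ we have $\beta_i<0$ and $t_{ii}=0$, and row $i$ has $\varepsilon_k>0$ and $\varepsilon_j\le0$ for $j<k$.

By the definitions,

$$\big(\pi_I(x^K)_j-c_j^I,\ \rho_I(x^K)_j-b_j^I\big)=\begin{cases}(\beta_j^K,\,0),&j\in I\triangle K,\\(0,\,\beta_j^K),&j\notin I\triangle K.\end{cases} \tag{9}$$

Suppose both bases are of type 1. The $\pi_I$-coordinates of $x^I$ and $x^K$ differ exactly on $I\triangle K$. There the $j$th product is $-\beta_j^I\beta_j^K<0$, contrary to Lemma 3.1.

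Suppose they are of different types, say $I$ is of type 2 with row $i$. By (9), $\varepsilon\circ(\pi_I(x^K)-c^I)\le0$. Lemma 3.6(ii) gives $\rho_I(x^K)_i-b_i^I\le\beta_i^I<0$. But this number is nonnegative by (9), since $i<k$.

Suppose both are of type 2. Choose a point $x$ with $\pi_I(x)\in\Omega_I$ and $\pi_K(x)\in\Omega_K$. Row $i$ of $T_I(x)$ gives a relation $(p,r)$ at $x$. Its coefficients are $1$ on $(\rho_I)_i$, zero on the other components of $\rho_I$, and $-t_{ij}$ on $(\pi_I)_j$. The basis $K$ gives a relation $(p',r')$ in the same way. By Lemma 3.6 the rows have the same signs at $x$ as at $x^I$ and $x^K$, so:

- for $j<k$, all of $p_j,r_j,p_j',r_j'$ are nonnegative;
- for $j=k$, one of the pairs $(p_k,r_k)$ and $(p_k',r_k')$ has signs $(-,0)$, and the other has signs $(0,-)$;
- for $j>k$, both relations have coefficient zero on $(\rho_I)_j=(\rho_K)_j$.

Hence $0\ne(p+p')\circ(r+r')\ge0$, contrary to the row sufficiency of $J(x)$. □

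We call problem (2) *approximately solvable* if
$$\inf_{x\in\mathbb R^n}\big\|\min\{\sigma\circ(x-l),\ \sigma\circ(f(x)-m)\}\big\|=0,$$
where the minimum is taken componentwise. A point with residual vector $z$ solves $\mathrm{CP}(\sigma,l+\sigma\circ z,m+\sigma\circ z)$. So approximate solvability means exactly that $(l,m)$ is a limit of data for which the problem is solvable.

**Theorem 4.1.** *For a polynomial $P_0$-mapping $f:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

(i) *$J(x)$ is row sufficient for almost all $x$.*

(ii) *For every $\sigma$ and almost all $(l,m)$, the problem $\mathrm{CP}(\sigma,l,m)$ is infeasible or has exactly one solution.*

(iii) *Every feasible problem in the family of $f$ is approximately solvable.*

*If these conditions fail, then for some $\sigma$ there is a nonempty open set of data for which the problem is feasible and unsolvable.*

**Proof.** Lemma 4.1 shows that (i) implies (ii). If $\mathrm{CP}(e,l,m)$ is feasible, it remains so when $l$ and $m$ are decreased. Hence (ii) implies (iii).

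Suppose (i) fails, and take $I,i,j$ as in (5). Fix $c\in\Omega_I$. By Lemma 3.4(i), both $g_i$ and $g_j$ are constant on the $i$-line through $c$. Since $t_{ij}\ne0$, there is a point $w=c+\delta e_j\in\Omega_I$ with $g_i(w)>g_i(c)$.

Put $\sigma_i=1$ and $\sigma_j=\operatorname{sign}\delta$. Choose points $w^r=c+s_re_i\in\Omega_I$ with $s_r\to+\infty$, and signs $\sigma_k$ for $k\ne i,j$, such that $\sigma_kg_k(w^r)\ge0$ for all $r$. Consider any $b$ in the nonempty open set defined by
$$g_i(c)<b_i<g_i(w),\qquad \sigma_kb_k<\min\{\sigma_kg_k(w),\ \inf_r\sigma_kg_k(w^r)\}\quad(k\ne i).$$
The point $\pi_I^{-1}(w)$ is feasible for (8) with $(c^I,b^I)=(c,b)$.

Suppose this problem has a solution $x$, and compare it with $\pi_I^{-1}(w^r)$ for large $r$. The $i$th product is negative, because $\pi_I(x)_i<w_i^r$ and $\rho_I(x)_i\ge b_i>g_i(w^r)$. If $k\ne i$ and $\pi_I(x)_k\ne c_k$, then $\sigma_k(\pi_I(x)_k-c_k)>0$ and $\rho_I(x)_k=b_k$. So the $k$th product is negative as well. This contradicts Lemma 3.1.

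Thus for every $c\in\Omega_I$ there are a sign vector $\sigma$ and an open set of $b$ giving feasible, unsolvable problems. By Fubini's theorem, for some $\sigma$ the set of such data has positive measure. This set is semialgebraic, so it has an interior point. At such a point (iii) fails. □

**Remark 4.1.** For any polynomial mapping, (i) makes all principal minors of $J$ nonnegative everywhere, and so implies the $P_0$ property. Hence (i) alone implies (ii) and (iii).

We need one more consequence of Lemma 4.1.

**Lemma 4.2.** *Let $f$ be row sufficient, and select some of the $2n$ coordinates $x_1,\dots,x_n,f_1,\dots,f_n$. Suppose that every selected coordinate is strictly larger at a point $x'$ than at a point $x$. Then there is a point at which all selected coordinates are at least $1$.*

**Proof.** Suppose not. For $\nu=1,2,\dots$ choose generic data $(l,m)$ in which the bounds for the selected coordinates lie in $(1,2)$ and all other bounds are less than $-\nu$. With $\sigma=e$, these problems are infeasible. Along a subsequence they have the same blocking row $(I,i)$. Write $c^\nu,b^\nu$ for the corresponding vectors $c^I,b^I$.

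Fix $w\in\Omega_I$ with $w>2e$. Lemma 3.6(ii) gives $g_i(w)\le g_i(c^\nu)<b_i^\nu$. So $b_i^\nu$ is bounded below, and $(\rho_I)_i$ is selected.

Suppose $\varepsilon_j<0$ and $(\pi_I)_j$ is not selected. For each $s>0$ we have $w-se_j\ge c^\nu$ for large $\nu$. Hence $g_i(w-se_j)<2$ whenever $w-se_j\in\Omega_I$, contrary to Lemma 3.6(i).

Thus $(\pi_I)_j$ is selected whenever $\varepsilon_j\ne0$. After a small perturbation of $x$ we may assume $\pi_I(x)\in\Omega_I$. Then $\varepsilon\circ(\pi_I(x')-\pi_I(x))\le0$, so $\rho_I(x')_i\le\rho_I(x)_i$. This contradicts the hypothesis. □

## 5. Exact solvability

We first show that condition (A) forces the principal subsystems to be invertible.

**Lemma 5.1.** *Let $f$ be a row sufficient polynomial $P_0$-mapping on $\mathbb R^n$, and suppose that every strictly feasible problem in its family is solvable. Then $\pi_I$ is injective for every basis $I$.*

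**Proof.** The map $\pi_\emptyset$ is the identity. Let $\pi_I$ be injective, and let $K\ne I$ be a basis. By (4), the principal submatrix of $T_I$ on $I\triangle K$ is nonsingular. Hence one of the following holds.

1. $t_{ii}\ne0$ for some $i\in I\triangle K$.
2. $t_{ii}=t_{jj}=0$ and $t_{ij}\ne0$ for some $i,j\in I\triangle K$. By Lemma 3.5, also $t_{ji}\ne0$.

We show that $\pi_{I\triangle\{i\}}$ is injective in the first case, and $\pi_{I\triangle\{i,j\}}$ in the second. Each step gives a basis closer to $K$, so this proves the lemma.

The transform $g$ is continuous on $\mathbb R^n$. It is a $P_0$-mapping: a violating pair would remain so after a small translation into $\Omega_I$, contrary to Lemma 3.1. By (8), the problems in the families of $f$ and $g$ correspond. Strict feasibility corresponds too, since by continuity it means that both inequalities in (8) can be made strict. By Theorem 2.1, $g$ satisfies (A).

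In applying (A), we pass to a subsequence on which each $g_k$ has constant sign. Unless stated otherwise, we take $\sigma_k=1$ for $k\in S$, and choose $\sigma_k$ for $k\notin S$ so that $\sigma_kg_k\ge0$ along the sequence.

*Case 1.* By the $P_0$ property, $g_i$ is nondecreasing on each $i$-line. By Lemma 3.4, it is constant there or a bijection onto $\mathbb R$. It is a bijection if the line meets $\Omega_I$.

Suppose it is constant on the line through $c$. Take $S=\{i\}$ and the sequence $c+re_i$. Choose $w\in\Omega_I$ with $\sigma_k(w_k-c_k)>0$ for $k\ne i$. The $i$-line through $w$ contains a point $u$ with $g_i(u)>g_i(c)$, contrary to (A). So $g_i$ is bijective on every $i$-line, and $\pi_{I\triangle\{i\}}$ is injective.

*Case 2.* Consider a plane $c+\mathbb Re_i+\mathbb Re_j$. By Lemma 3.6 and continuity, on this plane
$$g_i=\varphi(w_j),\qquad g_j=\psi(w_i),$$
with $\varphi$ and $\psi$ monotone. By Lemma 3.4, each is constant or a bijection of $\mathbb R$. Both are bijections if the plane meets $\Omega_I$.

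Suppose exactly one is constant, say $\psi$. Take $S=\{i\}$ and the sequence $c+re_i$. Choose $u=c+\delta e_j$ with $g_i(u)>g_i(c)$. Since $g_j$ is constant along the sequence, we may take $\sigma_j=\operatorname{sign}\delta$. Then $u$ contradicts (A).

Suppose both are constant. Take $S=\{i,j\}$ and the sequence $c+r(e_i+e_j)$. Choose $w\in\Omega_I$ with $\sigma_k(w_k-c_k)>0$ for $k\notin S$. The parallel plane through $w$ contains a point $u$ with $g_i(u)>g_i(c)$ and $g_j(u)>g_j(c)$, again contrary to (A).

Thus $\varphi$ and $\psi$ are bijections on every such plane, and $\pi_{I\triangle\{i,j\}}$ is injective. □

We can now prove the main result.

**Theorem 5.1.** *For a polynomial $P_0$-mapping $f:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

(a) *Every feasible problem in the family of $f$ is solvable.*

(b) *Every strictly feasible problem in the family is solvable.*

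(c) *For every problem in the family and every $d>0$, the problem is solvable if and only if it has no d-orientation sequence.*

(d) *$J(x)$ is row sufficient for almost all $x$, and for every $I\subseteq N$ either $\det J_{II}\equiv0$, or the map $x_I\mapsto f_I(x)$ is injective for each fixed value of the remaining variables.*

**Proof.** The second part of (d) says that $\pi_I$ is injective for every basis $I$. Clearly (a) implies (b).

*(b) implies (d).* A nonempty open set of feasible data contains strictly feasible data. Hence $f$ is row sufficient by the last assertion of Theorem 4.1, and Lemma 5.1 applies.

*(d) implies (a).* Let $\mathrm{CP}(e,l,m)$ be feasible. Choose generic data $(l^\nu,m^\nu)\le(l,m)$ converging to $(l,m)$. These problems are feasible. By Lemma 4.1, along a subsequence they have solutions $\pi_I^{-1}(c^{I,\nu})$ with a fixed basis $I$, where $c^{I,\nu}\to c^I$. Since $\pi_I$ is a homeomorphism of $\mathbb R^n$, these solutions converge. Their limit solves $\mathrm{CP}(e,l,m)$.

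*(d) implies (c).* By Lemma 2.1, it suffices to show that a solvable problem has no d-orientation sequence. Normalize the problem to (1), let $x^*$ be a solution, and suppose $\{x^r\}$ is a d-orientation sequence. We may assume that its members all have the same support $B$.

Select the coordinates $f_i$ for $i\in B$ and $x_i$ for $i\notin B$. At a fixed $x^r$, the former are negative and the latter are zero. All are therefore strictly larger at $x^*+\delta e$ for small $\delta>0$. Lemma 4.2 gives a point $u$ with $f_i(u)\ge1$ for $i\in B$ and $u_i\ge1$ for $i\notin B$. Since (d) implies (b), $f$ satisfies (A) by Theorem 2.1. This contradicts Lemma 2.2.

*(c) implies (b).* Let $u$ be strictly feasible for (1), and put $d=f(u)$. Then $u$ solves the CP for $f-d$. By (3), a d-orientation sequence for $f$ with multipliers $\mu^r$ is one for $f-d$ with multipliers $\mu^r+1$. By (c) there is no such sequence, so (1) is solvable by Lemma 2.1. □

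**Corollary 5.1.** *If $f$ is a polynomial $P$-function on $\mathbb R^n$, then the CP for $f+q$ has exactly one solution for every $q\in\mathbb R^n$.*

**Proof.** Every $\pi_I$ is injective, hence surjective. By Sard's theorem, every $I$ is a basis. Thus $t_{ii}\ne0$ in every transform, and (d) holds by Lemma 3.5.

There are no blocking rows, so all generic problems are solvable by Lemma 4.1. Any data $(l,m)$ lie below some generic data, so every $\mathrm{CP}(e,l,m)$ is feasible. By (a) it is solvable. Two distinct solutions would have all their products nonpositive, which the $P$ property excludes. □

**Corollary 5.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be polynomial. Suppose that $J(x)$ is row sufficient for all $x$, and that each principal minor of $J$ vanishes either everywhere or nowhere. Then (1) is solvable whenever it is feasible.*

**Proof.** By Remark 4.1, $f$ is a $P_0$-mapping. By Lemma 3.1, $\pi_I$ is injective for every basis. Hence (d) holds. □

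**Remark 5.1.** For affine mappings, Corollary 5.1 is the existence and uniqueness theorem of [18], and Corollary 5.2 is the existence theorem of [7]. The homogeneous case of Corollary 5.1 is in [2].

**Remark 5.2.** The $P_*$-mappings of [20] are $P_0$-mappings, and their class is invariant under translations and reflections. By [20, Section 4], continuous ones satisfy (b). Polynomial $P_*$-mappings on $\mathbb R^n$ therefore satisfy all four conditions of Theorem 5.1.

The first example below shows that the theorem goes beyond $P$-functions and $P_*$-mappings. The other three show the role of the hypotheses.

**Example 5.1.** The mapping $f(x)=(x_2+x_2^3,\ -x_1-x_1^5)$ satisfies the hypotheses of Corollary 5.2. It is not a $P$-function, since $f_1$ does not depend on $x_1$. The two products of the points $(s+1,1)$ and $(s,0)$ are $2$ and a quantity tending to $-\infty$ as $s\to\infty$. So it is not a $P_*$-mapping either.

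**Example 5.2.** Injectivity cannot be omitted from (d). Let $f(x)=(x_1x_2^2-1,\ x_2+1)$. Its Jacobian is a $P$-matrix for $x_2\ne0$ and equals $\operatorname{diag}(0,1)$ for $x_2=0$, so it is row sufficient everywhere. The point $(2,1)$ is strictly feasible. A solution of (1) would have $x_2=0$ and hence $f_1=-1$, so there is none. In agreement with Theorem 4.1, the points $(\delta^{-2},\delta)$, $\delta>0$, have residual of norm $\delta$.

**Example 5.3.** "Polynomial" cannot be replaced by "analytic" in Theorem 4.1, Theorem 5.1 or the corollaries. The mapping $f(x)=(x_2-1-\exp(-x_1),\ x_2+1)$ is a $P$-function whose Jacobian is everywhere a $P$-matrix. The point $(0,3)$ is strictly feasible. But a residual of norm less than $1/2$ would force $|x_2|<1/2$, and hence $f_1(x)<-1/2$. So the problem is not even approximately solvable.

**Example 5.4** (Megiddo [14]). Hypotheses on the orthant alone do not suffice in Remark 5.2. The polynomial mapping $f(x)=(2x_1x_2-2x_2+1,\ -(x_1-1)^2)$ has $J+J^{\mathrm T}=\operatorname{diag}(4x_2,0)$, so it is monotone on $\mathbb R^2_+$. Its feasible points have $x_1=1$ and $f_1=1$. Thus (1) is feasible and has no solution.

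## References

[1] M. Aganagić, R.W. Cottle, A constructive characterization of $Q_0$-matrices with nonnegative principal minors, Math. Programming 37 (1987) 223–231.

[2] X.L. Bai, Z.H. Huang, Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016) 72–84.

[3] E.G. Belousov, D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002) 37–48.

[4] A. Białynicki-Birula, M. Rosenlicht, Injective morphisms of real algebraic varieties, Proc. Amer. Math. Soc. 13 (1962) 200–203.

[5] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[6] R.W. Cottle, S.-M. Guu, Two characterizations of sufficient matrices, Linear Algebra Appl. 170 (1992) 65–74.

[7] R.W. Cottle, J.S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

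[8] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150–1161.

[9] K. Fukuda, T. Terlaky, Linear complementarity and oriented matroids, J. Oper. Res. Soc. Japan 35 (1992) 45–61.

[10] D. Gale, H. Nikaidô, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965) 81–93.

[11] M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267, 2016.

[12] D. den Hertog, C. Roos, T. Terlaky, The linear complementarity problem, sufficient matrices, and the criss-cross method, Linear Algebra Appl. 187 (1993) 1–14.

[13] V.T. Hieu, Solution maps of polynomial variational inequalities, arXiv:1807.00321, 2018.

[14] N. Megiddo, A monotone complementarity problem with feasible solutions but no complementary solutions, Math. Programming 12 (1977) 131–132.

[15] J.J. Moré, Classes of functions and feasibility conditions in nonlinear complementarity problems, Math. Programming 6 (1974) 327–338.

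[16] J.J. Moré, W.C. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

[17] T.-S. Pham, C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332, 2019.

[18] H. Samelson, R.M. Thrall, O. Wesler, A partition theorem for Euclidean $n$-space, Proc. Amer. Math. Soc. 9 (1958) 805–807.

[19] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440, 2025.

[20] Y.B. Zhao, D-orientation sequences for continuous functions and nonlinear complementarity problems, Appl. Math. Comput. 106 (1999) 221–235.

[21] Y.B. Zhao, G. Isac, Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems, J. Optim. Theory Appl. 105 (2000) 213–231.
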